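# A Convergence Criterion for Apobayesian Algorithms with Separate Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generative classifiers that add an example to their statistics only after misclassifying it. Littlestone and Mesterharm analyzed one such algorithm using a symmetry between the two classes, and asked what happens without symmetry. We answer this for classifiers that fit the same smooth model to each class separately, treat the attributes as independent, and predict with smoothed maximum-likelihood parameters. Such a classifier makes finitely many mistakes on every finite sample that it can represent, for every order of presentation and every number of attributes, if and only if there are two classes and the update never stretches the Fisher metric. The same criterion holds for exact Bayesian prediction with conjugate priors on finite-valued exponential families and on discrete Bayesian networks. In particular, two-class quadratic discriminant analysis converges. Any discrete network other than a disjoint union of complete graphs, repeated sufficiently many times, can be made to err forever on separable data.

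## 1 Introduction

In on-line classification a learner sees an instance, predicts its label, and is then told the answer. A generative learner keeps a probability model for each class and applies Bayes' rule. If its model is wrong, it may keep misclassifying data that other settings of its parameters would classify perfectly. A simple remedy is to skip the update whenever the prediction was correct. Littlestone and Mesterharm [LM96] call the mistake-driven algorithms obtained in this way from Bayesian ones *apobayesian*.

They gave a mistake bound on linearly separable data for one apobayesian algorithm, whose prior makes each class the mirror image of the other. They observed that all the analyses they had considered relied on such a symmetry, although mistake-driven Naive Bayes does well in simulations without it [Lit95]. They asked what can be said when the symmetry is absent. This is the usual situation, since standard generative classifiers estimate each class from its own examples.

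We give a necessary and sufficient condition for convergence of a broad family of these algorithms. Suppose two learners have seen equally many observations and are shown the same new one. Call the model *nonexpansive* if this can never move their estimates apart in the Fisher metric. For an exponential family, this says that the log-likelihood of each observation is concave along Fisher geodesics.

- With two classes and a nonexpansive model, the algorithm makes a bounded number of mistakes on any finite sample that it can represent.
- With any other model, or with three or more classes, there is a finite representable sample, with sufficiently many attributes, and an order of presentation in which every trial is a mistake.

The general theorem concerns prediction with estimated parameters. For finite-valued exponential families and discrete Bayesian networks, with conjugate priors, we also obtain it for exact Bayesian prediction. Our mistake bounds are finite but not explicit.

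The closest earlier work is [LM96], its companion report [Lit96], and the related algorithm of [CHP96]. Grove, Littlestone and Schuurmans [GLS01] extend the Perceptron convergence theorem [Nov62] to algorithms whose weights are a function of the signed sum of past mistakes. Our weights depend on the class sums separately, so their results do not apply. Other error-driven updates of sufficient statistics are studied experimentally in [SZLM08, PES24].

We borrow two ingredients from other fields. The path deformation in Lemma 2 adapts a method of Otto and Westdickenberg [OW05] and Daneri and Savaré [DS08], who relate contraction of gradient flows to geodesic convexity. The convexity property in Lemma 1(iii) is known for the log-determinant and related barriers in interior-point theory [NT97, Gül97].

Section 2 describes the algorithms and Section 3 states the criterion. Sections 4 and 5 prove its two directions. Section 6 treats exact Bayesian prediction, Section 7 applies the criterion to familiar models, and Section 8 concludes.

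## 2 A Family of Bayesian Learning Algorithms

An *attribute* is a part of the instance that the learner treats as independent of the other parts given the label. It may itself be a vector. We identify its value with its sufficient statistic.

A *model* for an attribute is a pair $(\mathcal X,F)$. Here $\mathcal X\subseteq\mathbb R^d$ is the set of values, and the interior $\Omega$ of its convex hull is assumed nonempty. The function $F:\Omega\to\mathbb R$ is convex, three times continuously differentiable, and not affine. Put

$$\theta(p)=\nabla F(p),\qquad \ell_x(p)=F(p)+\theta(p)\cdot(x-p),\qquad \langle v,w\rangle_p=v^{\mathsf T}\nabla^2F(p)\,w .$$

We write $\|v\|_p$ for the associated seminorm, and call it the Fisher metric even when it is degenerate. The derivative of $\ell_x$ at $p$ in direction $v$ is $\langle x-p,v\rangle_p$.

One should think of $F(p)$ as the maximum average log-likelihood of data with mean $p$, and of $\ell_x(p)$ as the log-likelihood of $x$ under the maximizer. The main example is a minimal steep exponential family with densities $e^{\theta\cdot x-\psi(\theta)}$, for which $F$ is the convex conjugate of $\psi$ [Bro86]. Its conjugate priors have densities proportional to $e^{M(\theta\cdot p-\psi(\theta))}$, with mode $\theta(p)$ [DY79]. Bayes' rule updates $(M,p)$ as in the algorithm below. Bayesian networks give further examples (Section 7).

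Instances with $n$ attributes lie in $\mathcal X^n$. For these we use the product model, in which $F$, $\ell$ and $\langle\cdot,\cdot\rangle$ are summed over the attributes. Labels lie in $\{0,\dots,K-1\}$, with $K\ge2$. Fix a prior count $\kappa>0$ and a prior mean $o\in\Omega$.

**Algorithm** *GB* (generative Bayesian). The algorithm keeps a count $M_y>0$ and a mean $p_y\in\Omega^n$ for each label $y$.

**Initialization** $\quad M_y\leftarrow\kappa$ and $p_y\leftarrow(o,\dots,o)$ for every $y$.

**Prediction** $\quad$ Given $x$, predict the smallest $y$ that maximizes the *score* $\log M_y+\ell_x(p_y)$.

**Update** $\quad$ Given the label $y$, set $p_y\leftarrow (M_yp_y+x)/(M_y+1)$ and then $M_y\leftarrow M_y+1$.

For an exponential family, *GB* uses the posterior mode of each class. We write *EB* (exact Bayesian) for the version that replaces $\ell_x(p_y)$ by the logarithm of the posterior predictive probability of $x$.

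## 3 The Apobayesian Algorithms

Let *GA* and *EA* be the versions of *GB* and *EB* that update only on mistakes. We make no probabilistic assumption about the data.

A set $S$ of labeled instances is *separable* if there is a target state $(M_y^*,p_y^*)_y$ in which the correct label has strictly the largest score on every example of $S$. For two classes and an exponential family, this is strict linear separability of the sufficient statistics. Indeed, differences of natural parameters point in every direction, and the counts can produce any threshold.

**Definition.** A model is *nonexpansive* if

$$D^3F(p)[v,v,x-p]\le 2\|v\|_p^2\qquad\text{for all }p\in\Omega,\ x\in\mathcal X,\ v\in\mathbb R^d. \tag{1}$$

**Theorem 1** *Fix a model, the prior parameters $\kappa$ and $o$, and the number of classes $K$.*

*(a) Suppose that $K=2$ and the model is nonexpansive. Then for every $n$ and every finite separable $S$, there is a finite bound on the number of mistakes of GA that holds for all sequences of examples from $S$.*

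*(b) In every other case there are an $n$, a finite separable $S$, and an infinite sequence of examples from $S$ on which GA errs in every trial.*

**Theorem 2** *For an exponential family with finite $\mathcal X$ and a conjugate prior, Theorem 1 also holds with EA in place of GA.*

We will use two other forms of condition (1). Put

$$k_x(p)=\theta(p)\cdot(p-x)=F(p)-\ell_x(p).$$

**Lemma 1** *The following are equivalent.*

*(i) The model is nonexpansive.*

*(ii) $\|\lambda v\|_{\lambda p+(1-\lambda)x}\le\|v\|_p$ for all $p\in\Omega$, $x\in\operatorname{conv}\mathcal X$, $v\in\mathbb R^d$ and $0<\lambda\le1$.*

*(iii) $k_x$ is convex on $\Omega$ for every $x\in\operatorname{conv}\mathcal X$.*

**Proof.** Condition (1) is affine in $x$, so it extends to $\operatorname{conv}\mathcal X$. With $q=\lambda p+(1-\lambda)x$,

$$\frac{d}{d\lambda}\|\lambda v\|_q^2=\lambda\bigl(2\|v\|_q^2-D^3F(q)[v,v,x-q]\bigr).$$

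Thus (i) implies (ii), and the converse follows by looking at $\lambda=1$. The second derivative of $k_x$ at $p$ in direction $v$ is $2\|v\|_p^2-D^3F(p)[v,v,x-p]$, so (i) and (iii) are equivalent. ∎

Form (ii) says that the update map does not stretch the metric. When the metric is nondegenerate, the Riemannian Hessian of $\ell_x$ is $\frac12D^3F(p)[v,v,x-p]-\|v\|_p^2$. In that case (1) is also geodesic concavity of the log-likelihood.

The analysis in [LM96] measures progress toward a target distribution. We instead follow the Fisher distance between the learner's two class models. Under (1), mistakes can increase this distance only by summable amounts, and separability forces enough decrease to rule out an infinite run. When (1) fails, an adversary can move both models around a loop that keeps pulling them apart.

## 4 Convergence

Condition (1) passes to products by addition, so in this section we regard the whole instance as one attribute. We name the labels $+1$ and $-1$ and write

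$$f(x)=\log(M_+/M_-)+\ell_x(p_+)-\ell_x(p_-).$$

Consider a sequence of updates on examples $(x_t,y_t)$. Just before update $t$, let $f_t$ be the current $f$ and let $M_t$ be the count of class $y_t$. Let $N_t$ be the number of earlier updates on the same example, and put $\pi_t=N_t/M_t$. The following statement includes some slack for use in Section 6.

**Proposition 1** *Let the model be nonexpansive and let $S$ be finite and separable. From any initial state, there is no infinite sequence of updates on examples of $S$ such that*

$$y_tf_t(x_t)\le\varepsilon_t,\qquad \varepsilon_t\ge0,\qquad \sum_t\varepsilon_t/M_t<\infty,\qquad \pi_t\varepsilon_t\to0 .$$

Theorem 1(a) follows by taking $\varepsilon_t=0$. The possible sequences of mistakes then form a finitely branching tree with no infinite branch, and this tree is finite by König's lemma.

Let $Z$ be the convex hull of the instances of $S$ and the two initial means, and let $Z_0=Z\cap\Omega$. If $p\in Z_0$, $x\in Z$ and $0<\lambda\le1$, then $\lambda p+(1-\lambda)x\in Z_0$. In particular, the means stay in $Z_0$. Define

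$$\rho(p,q)^2=\inf_\gamma\int_0^1\|\dot\gamma(s)\|_{\gamma(s)}^2\,ds,\qquad \Phi=\rho(p_-,p_+)^2+\log^2(M_+/M_-),$$

where $\gamma$ ranges over continuously differentiable paths in $Z_0$ from $p$ to $q$.

A *batch* is a finite list of triples $(x_i,y_i,\alpha_i)$ with $x_i\in Z$ and $\alpha_i\ge0$. To apply it, add $x_i$ to class $y_i$ with weight $\alpha_iM_{y_i}$, where $M_\pm$ are the counts before the batch. Put

$$r_\pm=1+\sum_{y_i=\pm1}\alpha_i,\qquad W(z)=\sum_i\alpha_iy_i(x_i-z),\qquad c=\frac{\log r_+-\log r_-}{r_+-r_-},$$

with $c=1/r_+$ if $r_+=r_-$. Note that $c$ lies between $1/r_+$ and $1/r_-$.

**Lemma 2** *If primes denote values after the batch, then*

$$\Phi'\le\Phi+2c\sum_i\alpha_iy_if'(x_i)-c^2\Gamma,\qquad\text{where }\ \Gamma=(r_+-r_-)^2+\inf_{z\in Z_0}\|W(z)\|_z^2 .$$

**Proof.** Let $\xi_\pm=\sum_{y_i=\pm1}\alpha_ix_i$, so that $p_\pm'=(p_\pm+\xi_\pm)/r_\pm$. For $0\le s\le1$ put

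$$r(s)=r_-^{1-s}r_+^s,\qquad \mu(s)=c\int_0^sr,\qquad \xi(s)=(1-\mu(s))\xi_-+\mu(s)\xi_+ .$$

Then $\dot r=c(r_+-r_-)r$, the function $\mu$ increases from $0$ to $1$, and $r=(1-\mu)r_-+\mu r_+$. Hence $\xi(s)$ is a nonnegative combination of the $x_i$ with total weight $r(s)-1$.

Given a path $\gamma$ in $Z_0$ from $p_-$ to $p_+$, the path $g=(\gamma+\xi)/r$ runs in $Z_0$ from $p_-'$ to $p_+'$. Differentiating gives $\dot g=\dot\gamma/r+cW(g)$. By Lemma 1(ii), $\|\dot g-cW(g)\|_g\le\|\dot\gamma\|_\gamma$, that is,

$$\|\dot g\|_g^2\le\|\dot\gamma\|_\gamma^2+2c\langle W(g),\dot g\rangle_g-c^2\|W(g)\|_g^2 .$$

The inner product here is the derivative of $\sum_i\alpha_iy_i\ell_{x_i}(g(s))$. Integrating and taking the infimum over $\gamma$ gives

$$\rho(p_-',p_+')^2\le\rho(p_-,p_+)^2+2c\sum_i\alpha_iy_i\bigl(\ell_{x_i}(p_+')-\ell_{x_i}(p_-')\bigr)-c^2\inf_z\|W(z)\|_z^2 .$$

For $\beta=\log(M_+/M_-)$ we have $\beta'=\beta+c(r_+-r_-)$, and $r_+-r_-=\sum_i\alpha_iy_i$. Therefore

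$$\beta'^2=\beta^2+2c\beta'\sum_i\alpha_iy_i-c^2(r_+-r_-)^2 .$$

Adding the last two displays proves the lemma. ∎

**Lemma 3** *There is a $c_0>0$ such that $\Gamma\ge c_0(\sum_i\alpha_i)^2$ for every batch of examples from $S$.*

**Proof.** Let $h$ be the function $f$ of a target state. It is affine with gradient $u=\theta(p_+^*)-\theta(p_-^*)$, and $yh(x)\ge\eta$ on $S$ for some $\eta>0$.

The segment $I$ from $p_-^*$ to $p_+^*$ is compact in $\Omega$, and $Z$ is bounded. So there is a $\lambda\in(0,1)$ with $(q-\lambda z)/(1-\lambda)\in\Omega$ for all $q\in I$ and $z\in Z_0$. Lemma 1(ii) gives $\|v\|_q\le\|v\|_z/\lambda$. Since $u\cdot v$ is the average over $q\in I$ of $\langle p_+^*-p_-^*,v\rangle_q$, it follows that $|u\cdot v|\le C\|v\|_z$, with $C$ independent of $z$ and $v$. As $h$ is bounded on $Z$, for every $z\in Z_0$ we have

$$\eta\sum_i\alpha_i\le\sum_i\alpha_iy_ih(x_i)=u\cdot W(z)+(r_+-r_-)h(z)\le C'\bigl(\|W(z)\|_z+|r_+-r_-|\bigr).\qquad∎$$

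The means may approach the boundary of $\Omega$, for example when a probability or a variance tends to zero. The next lemma controls the scores there. Each $k_x$ lies above its tangent plane at a fixed point of $\Omega$. Since $Z$ is compact, there is a $B\ge1$ with

$$k_x(p)\ge-B\qquad(x\in Z,\ p\in Z_0).$$

Put $H_x=k_x+18B$. Call a vector $v$ *short at* $p\in Z_0$ if both $p+v$ and $p-v$ lie in $Z$.

**Lemma 4** *Let $x\in Z$ and $p,q\in Z_0$.*

*(i) If $p=\pi x+(1-\pi)x'$ with $x'\in Z$ and $0<\pi\le1$, then $\pi(x-p)$ is short at $p$ and $H_x(p)\le19B/\pi$.*

*(ii) If a piecewise smooth path in $Z_0$ with short velocity goes from $p$ to $q$ in time $s$, then $|\ell_x(q)-\ell_x(p)|\le(e^s-1)H_x(p)$.*

*(iii) $|F(p)-F(q)|\le2\rho(p,q)^2+4B$.*

**Proof.** (i) Both $p+\pi(x-p)$ and $p-\pi(x-p)=\pi p+(1-\pi)x'$ lie in $Z$. Also $\pi k_x(p)=-(1-\pi)k_{x'}(p)\le B$.

(ii) Let $v$ be short at a point $p\in Z_0$. From $k_{p\pm v}(p)\ge-B$ we get $|\theta(p)\cdot v|\le B$. The tangent inequality for the convex function $k_{p+v}$ at $p$ reads

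$$\langle v,z-p\rangle_p\ge(\theta(z)-\theta(p))\cdot(p+v-z)\qquad(z\in Z_0). \tag{2}$$

First take $z=p-v/2$. Since $v/2$ is short at $z$, we have $|\theta(z)\cdot v|\le2B$, and (2) gives $\|v\|_p^2\le9B$.

Next take $z=(2p+x+v)/3$. Then

$$\theta(z)\cdot(p+v-z)=k_p(z)+k_x(z)\ge-2B,\qquad \theta(p)\cdot(p+v-z)=\tfrac23\theta(p)\cdot v+\tfrac13k_x(p).$$

So (2) gives $\langle v,x-p\rangle_p\ge-17B-k_x(p)$. The same holds for $-v$, and hence

$$|\langle v,x-p\rangle_p|\le k_x(p)+17B .$$

Along the path, the derivatives of both $\ell_x$ and $H_x=F-\ell_x+18B$ are therefore at most $H_x$ in absolute value. Grönwall's inequality gives (ii).

(iii) Apply Lemma 2 to the state $M_\pm=1$, $p_+=p$, $p_-=q$ and the batch $(q,+1,1)$. With $z=(p+q)/2$, this gives

$$0\le\rho(p,q)^2+2\log2\,\bigl(\log2+\ell_q(z)-F(q)\bigr).$$

Now substitute $\ell_q(z)=F(z)-k_q(z)\le\frac12(F(p)+F(q))+B$. This bounds $F(q)-F(p)$ as required, and the reverse bound follows by symmetry. ∎

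**Proof of Proposition 1.** Suppose such a sequence exists. Remove from $S$ the examples that are never used, and let $m=|S|$. We consider only times by which every remaining example has been used. Let $N_w(t)$ be the number of updates on $w\in S$ before time $t$, and define

$$\sigma_t=\sum_{w\in S}\log N_w(t),\qquad \Lambda_t=\log M_+(t)+\log M_-(t).$$

Both tend to infinity, the increments of $\sigma_t$ tend to zero, and

$$\sigma_t\le m\Lambda_t+O(1). \tag{3}$$

We use $\sigma$ as a clock. Perform each update continuously, letting the count $N$ of its example grow by one. The mean being updated has velocity $dp/d\sigma=(N/M)(x-p)$, which is short by Lemma 4(i). Also $d\log M/d\sigma=N/M\le1$. Below, $C$ denotes constants that may depend on the sequence, but not on time or on the parameter $\delta$ of Step 3.

*Step 1: $\Phi_t$ converges.* Update $t$ takes clock time $\log(1+1/N_t)$ and moves only the mean of class $y_t$. By Lemma 4(i) and (ii),

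$$y_tf_{t+1}(x_t)\le\varepsilon_t+\frac1{N_t}+\frac{19B}{\pi_tN_t}\le\varepsilon_t+\frac{20BM_t}{N_t^2}.$$

Lemma 2 with $\alpha=1/M_t$ gives

$$\Phi_{t+1}\le\Phi_t+2\varepsilon_t/M_t+40B/N_t^2 .$$

The added terms are summable, since $\sum_tN_t^{-2}\le2m$. As $\Phi_t\ge0$, it converges.

*Step 2: a recently used example has small margin.* By Step 1 and Lemma 4(iii), both $\log(M_+/M_-)$ and $F(p_+)-F(p_-)$ stay bounded. For $(x,y)=(x_t,y_t)$, the inequality $yf_t(x)\le\varepsilon_t$ therefore implies

$$k_x(p_{-y})\le k_x(p_y)+C+\varepsilon_t .$$

Since $\pi_t\varepsilon_t$ is bounded, Lemma 4(i) gives $H_x(p_+)+H_x(p_-)\le C/\pi_t$ at time $t$. Applying Lemma 4(ii) to both means, we obtain

$$\pi_t\,y_tf_T(x_t)\le\pi_t\varepsilon_t+C(\sigma_T-\sigma_t)\qquad\text{whenever }0\le\sigma_T-\sigma_t\le1. \tag{4}$$

*Step 3: grouping updates into batches.* Fix $\delta\in(0,1)$. Choose $t_1$ so that for all $t,t'\ge t_1$,

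$$\sigma_{t+1}-\sigma_t\le\delta^m/2,\qquad \pi_t\varepsilon_t\le\delta^{m+1},\qquad |\Phi_t-\Phi_{t'}|\le\delta^{2m+1}.$$

Let $T$ satisfy $\sigma_T>\sigma_{t_1}+1$. For each example used in $[t_1,T)$, define its *age* to be $\sigma_T-\sigma_t$, where $t$ is its last use before $T$. There are at most $m$ ages. Hence for some $s\in\{1,\delta,\dots,\delta^m\}$, no age lies in $(\delta s,s]$.

Let $T'$ be the first time with $\sigma_{T'}\ge\sigma_T-s$. Then $T'>t_1$ and

$$s/2\le\sigma_T-\sigma_{T'}\le s .$$

The updates in $[T',T)$ form a batch in which $w=(x,y)$ has weight $\alpha_w=(N_w(T)-N_w(T'))/M_y(T')$.

Suppose $\alpha_w>0$, and let $t$ be the last use of $w$ before $T$. The age of $w$ is at most $s$, and therefore at most $\delta s$. No count grows by more than a factor $e^s$ during the batch, so $\alpha_w\le(e^s-1)e^s\pi_t\le6s\pi_t$. By (4),

$$\alpha_w\,yf_T(x)\le C\delta s^2 .$$

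For this batch $1/e\le c\le1$ and $|\Phi_T-\Phi_{T'}|\le\delta s^2$. Lemmas 2 and 3 now give $(\sum_w\alpha_w)^2\le C\delta s^2$. Consequently

$$\Lambda_T-\Lambda_{T'}=\log r_++\log r_-\le\sum_w\alpha_w\le C\sqrt\delta\,(\sigma_T-\sigma_{T'}).$$

Repeat the argument from $T'$, going backward until the clock is at most $\sigma_{t_1}+1$. Summing gives

$$\Lambda_T\le C\sqrt\delta\,\sigma_T+\Lambda_{t_1}+1 .$$

If $\delta$ is small enough that $Cm\sqrt\delta<1$, this contradicts (3) as $T\to\infty$. ∎

Step 1 does not use separability. It shows that $\Phi$ stays bounded on any finite sample, an analogue of the Perceptron boundedness theorem [BL70].

## 5 Divergence

We prove Theorem 1(b) in two stages. We first construct a periodic motion of the class means that produces mistakes on average. We then use many attributes to turn this into a mistake in every trial. Superscripts are read modulo $K$.

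**Lemma 5** *Suppose that $K\ge3$, or that $K=2$ and (1) fails. Then there are smooth curves $P^0,\dots,P^{K-1}$ in $\Omega$, with a common period, such that each $X^k=P^k+\dot P^k$ lies in $\Omega$ and*

$$J(t)=\sum_k\bigl[\ell_{X^k(t)}(P^k(t))-\ell_{X^k(t)}(P^{k+1}(t))\bigr]$$

*has negative mean.*

**Proof.** *Two classes.* Choose $p,x,v$ violating (1). By continuity we may move $x$ into $\Omega$. Let $\zeta$ be smooth with period one, with $\zeta(0)=0$, $\dot\zeta(0)=1$ and $-\eta\le\dot\zeta\le1$. Then $|\zeta|\le\eta$. For small $\eta$, both $Q=p+\zeta\,(x-p)$ and $Q+\dot Q$ lie in $\Omega$.

For a smooth function $\phi$ of period one, put $P^1=Q$ and $P^0=Q+\epsilon\phi v$. Then

$$J=(\theta(P^0)-\theta(P^1))\cdot(X^0-X^1)=\epsilon^2\phi(\phi+\dot\phi)\|v\|_Q^2+O(\epsilon^3).$$

Integration by parts gives

$$\int_0^1J=\epsilon^2\int_0^1\phi^2\Bigl(\|v\|_Q^2-\tfrac12D^3F(Q)[v,v,\dot Q]\Bigr)+O(\epsilon^3).$$

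The bracket is negative at $t=0$. Choose a nonzero $\phi$ supported near the integers, and then choose $\epsilon$ small.

*Three or more classes.* Since $F$ is not affine, there are $p,v$ with $\|v\|_p=1$. Put $\phi_k=\cos(\omega t+2\pi k/K)$ and $P^k=p+\epsilon\phi_kv$. For $X$ and $P$ within $O(\epsilon)$ of $p$, we have $\ell_X(P)=F(X)-\frac12\|X-P\|_p^2+O(\epsilon^3)$. Hence

$$J=\frac{\epsilon^2}2\sum_k\bigl[(\dot\phi_k+\phi_k-\phi_{k+1})^2-\dot\phi_k^2\bigr]+O(\epsilon^3).$$

Its mean is

$$\frac{K\epsilon^2}2\Bigl(1-\cos\frac{2\pi}K-\omega\sin\frac{2\pi}K\Bigr)+O(\epsilon^3).$$

Since $\sin(2\pi/K)>0$, it suffices to choose $\omega$ large and then $\epsilon$ small. ∎

Fix a finite $\mathcal X_0\subseteq\mathcal X$ whose convex hull contains all the curves $X^k$ in its interior. Such a set exists by compactness. All attribute values below come from $\mathcal X_0$, so the sample will be finite.

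We also need the following fact about a single update.

> **(M)** If an update on $x$ changes $p$ to $p'$, then $\ell_x(p')\ge\ell_x(p)$. If equality holds, then $\ell_z(p')=\ell_z(p)$ for every $z$.

Indeed, at a point $q$ of the segment from $p$ to $p'$, the derivative of $\ell_x$ along the segment is a positive multiple of $\|x-p\|_q^2$. If this vanishes, so does $\langle z-q,x-p\rangle_q$ for every $z$.

**Gadgets.** The trials come in rounds $j=0,1,\dots$. Each round presents one example of each label, in the order $K-1,\dots,0$.

A *gadget* consists of $K$ sequences $(x_j^k)_{j\ge0}$ in $\mathcal X_0$, and occupies $K$ attributes. In round $j$, the example with label $y$ has the value $x_j^{y+i}$ in attribute $i$ of the gadget. Define

$$p_j^k=\frac{\kappa o+\sum_{l<j}x_l^k}{\kappa+j},$$

$$a_j=\sum_k\bigl[\ell_{x_j^k}(p_j^k)-\ell_{x_j^k}(p_j^{k+1})\bigr],\qquad b_j=\sum_k\bigl[\ell_{x_j^k}(p_j^k)-\ell_{x_j^k}(p_{j+1}^{k+1})\bigr].$$

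Suppose that all earlier trials were mistakes, and consider the score of the true label $y$ minus the score of label $y+1$ modulo $K$. In the first trial of round $j$, the gadget contributes $a_j$ to this difference. The counts are then equal, and a tie favors label $0$. In each later trial of the round, the gadget contributes $b_j$, and label $y+1$ has the larger count.

It therefore suffices to find finitely many gadgets that make the sample separable and whose totals satisfy

$$\sum_{\text{gadgets}}a_j\le0,\qquad\sum_{\text{gadgets}}b_j\le0\qquad\text{for every }j. \tag{5}$$

**Making the sample separable.** Choose $p^*,q^*$ with $\theta(p^*)\ne\theta(q^*)$. The affine function $h(x)=\ell_x(p^*)-\ell_x(q^*)$ is not constant, so $h(z)>h(z')$ for some $z,z'\in\mathcal X_0$. Let $L$ list the points of $\mathcal X_0$ followed by $z$, and let $L'$ list them followed by $z'$.

Use one gadget for each starting position in these lists. Its sequence $0$ cycles through $L$ from that position, and its other sequences cycle through $L'$ from that position. Their running means converge to points of $\Omega$, so these gadgets have bounded $a_j$ and $b_j$.

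For the target state, use equal counts. Give class $y$ the mean $p^*$ in attribute $-y$ of each of these gadgets. Give it the mean $q^*$ in all other attributes, including those added below. Apart from a term common to all labels, the correct label scores $\sum_Lh$ and every other label scores $\sum_{L'}h$. Thus the sample is separable.

**Obtaining (5) in all late rounds.** Let $\tau$ be the period in Lemma 5, and let $\bar J<0$ be the mean of $J$. Write $X^k(t)$ as the average of a step function $\chi^k(t,\cdot):[0,1)\to\mathcal X_0$ with at most $|\mathcal X_0|$ steps, and extend this function with period one.

Let $t_j=\log(\kappa+j)$, and let $U_0,U_1,\dots$ be independent and uniform on $[0,1)$. For an integer $R$, define $R^2$ gadgets, indexed by $0\le i,r<R$, by

$$x_j^k=\chi^k(t_j+i\tau/R,\ U_j+r/R).$$

The expectation of $x_j^k$ is $X^k(t_j+i\tau/R)$. The function $M\mapsto MP^k(\log M+i\tau/R)$ has derivative $X^k(\log M+i\tau/R)$ and second derivative $O(1/M)$. Comparing sums with integrals and applying the strong law for bounded independent variables, we find that almost surely

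$$p_j^k-P^k(t_j+i\tau/R)\to0$$

in each gadget. Fix an outcome for which this holds.

For every $i$, $j$ and $k$, the average of $x_j^k$ over $r$ is within $O(1/R)$ of $X^k(t_j+i\tau/R)$. The average of $J(t_j+i\tau/R)$ over $i$ is $\bar J+O(1/R)$. Both estimates are uniform in $j$. Now $\ell_x$ is affine in $x$, and $p_{j+1}^k-p_j^k\to0$. It follows that the totals of $a_j$ and of $b_j$ over these gadgets both equal

$$R^2\bigl(\bar J+O(1/R)\bigr)+o(1)\qquad(j\to\infty).$$

For large $R$ this outweighs the bounded contribution of the first group of gadgets. So (5) holds for all $j\ge j_0$, for some $j_0$.

**Repairing the early rounds.** Call a gadget *idle* in round $j$ if $x_j^k$ does not depend on $k$. In such a round $a_j=0$, and $b_j\le0$ by (M). We treat the rounds $j=j_0-1,\dots,0$ in that order. At stage $j$ we add only gadgets that are idle after round $j$, so the later rounds continue to satisfy (5).

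Suppose the total of $a_j$ is positive, and take a gadget with $a_j>0$. Consider the $K$ cyclic shifts of its round-$j$ values, leaving its earlier values unchanged. The resulting values of $a_j$ sum to zero, so one of them is negative. Make that variant idle after round $j$, and add enough copies to bring the total of $a_j$ to at most zero.

Now consider $b_j$. If some sequence in $\mathcal X_0$ gives strict inequality in (M) in round $j$, use it for all $K$ sequences of a gadget. This gadget is always idle and has $b_j<0$, so enough copies make the total of $b_j$ nonpositive. If there is no such sequence, then (M) shows that $b_j=a_j$ for every gadget, and nothing more is needed.

After finitely many stages (5) holds for all $j$. This proves Theorem 1(b). ∎

## 6 Exact Bayesian Prediction

Let $\mathcal X$ be finite, and let the probability of $x$ be $\nu(x)e^{\theta\cdot x-\psi(\theta)}$, with $\nu>0$ and $\theta\in\mathbb R^d$. Write $P_p(x)=\nu(x)e^{\ell_x(p)}$, and write $\bar P_{M,p}(x)$ for the posterior predictive probability. A product of such families, with the product prior, has the same form.

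**Lemma 6** *(i) $|\bar P_{M,p}(x)-P_p(x)|\le\sqrt{d/(2M)}$.*

*(ii) There are $c_1>0$ and $D\ge1$ with the following property. If $p=\pi x+(1-\pi)x'\in\Omega$, where $x\in\mathcal X$, $x'\in\operatorname{conv}\mathcal X$ and $0<\pi\le1$, then $P_p(x)\ge c_1\pi^D$.*

**Proof.** (i) The posterior density is proportional to $e^{-U}$, where $U(\theta)=M(F(p)-\theta\cdot p+\psi(\theta))$. This is $M$ times the relative entropy of $P_p$ with respect to the distribution with parameter $\theta$. It is convex, vanishes at $\theta(p)$, and grows linearly. Convexity and integration by parts give

$$\mathbb E\,U\le\mathbb E\bigl[\nabla U\cdot(\theta-\theta(p))\bigr]=d .$$

Now apply the inequalities of Pinsker and Jensen.

(ii) Let $E=\{z\in\mathcal X:P_p(z)\ge\eta\pi\}$, where $\eta\le1/|\mathcal X|$ is a constant to be chosen. Then $E$ is nonempty. There are finitely many pairs $(E,x)$, so the constants $C$ and $\lambda$ below can be chosen uniformly and independently of $\eta$.

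Suppose $x$ lies outside the smallest face of $\operatorname{conv}\mathcal X$ containing $E$. Then some affine function $h$ is nonnegative on $\mathcal X$, vanishes on $E$, and has $h(x)=1$. This gives

$$\pi\le h(p)=\sum_zP_p(z)h(z)\le C\eta\pi,$$

which is impossible for small $\eta$.

So $x$ lies in that face. The centroid of $E$ is in the relative interior of the face, and hence equals $\lambda x+(1-\lambda)x''$ with $\lambda>0$ and $x''\in\operatorname{conv}\mathcal X$. The affine function $z\mapsto\ell_z(p)$ is at most $C$ on $\operatorname{conv}\mathcal X$, and at least $\log(\eta\pi)-C$ at the centroid. Thus $\lambda\ell_x(p)\ge\log(\eta\pi)-2C$. ∎

**Proof of Theorem 2.** For part (a), suppose *EA* makes infinitely many mistakes on $S$. Number them by $t$, take $t$ large, and use the notation of Section 4. Here $c$ and $C$ denote positive constants.

We first show that both counts are at least $ct$. By time $t$, some example $(x,y)$ has been used at least $t/|S|$ times. At its last use, its class had count at least $ct$ and the example had weight $\pi\ge c$. By Lemma 6, its predictive probability under its own class was at least $c$. Since that trial was a mistake, the other class also had count at least $ct$.

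By Lemma 6(i), a mistake on $(x,y)$ at time $t$ implies

$$M_yP_{p_y}(x)\le M_{-y}P_{p_{-y}}(x)+C\sqrt t .$$

Put $\varepsilon_t=\max(0,y_tf_t(x_t))$ and $\alpha=1/(4D)$. There are two cases.

- If $\pi_t\ge t^{-\alpha}$, the left side is at least $ct^{3/4}$. Hence $\varepsilon_t\le Ct^{-1/4}$.
- If $\pi_t<t^{-\alpha}$, we use the bound $\varepsilon_t\le C\log t$. This follows from Lemma 6(ii), because the interior prior mean gives $x$ weight at least $c/t$ in $p_{-y}$. In this case $N_t\le Ct^{1-\alpha}$, so only $O(T^{1-\alpha})$ such times occur before $T$.

It follows that $\sum_t\varepsilon_t/M_t<\infty$ and $\pi_t\varepsilon_t\to0$. This contradicts Proposition 1, and König's lemma again gives a uniform bound.

For part (b), repeat the gadget construction with $\log(\bar P_{\kappa+j,p_j}(x)/\nu(x))$ in place of $\ell_x(p_j)$. By Lemma 6(i), the difference between the two tends to zero uniformly on compact subsets of $\Omega$. The estimates for late rounds are therefore unchanged.

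The repair of the early rounds needs only (M). Let $Y$ be the probability of $x$, regarded as a random variable under the posterior. Observing $x$ changes its predictive probability from $\mathbb EY$ to $\mathbb EY^2/\mathbb EY\ge\mathbb EY$. Equality requires $Y$ to be constant, and then the posterior does not change. So (M) holds. ∎

## 7 Particular Models

Products of nonexpansive models are nonexpansive, so the convergent models below may be combined freely.

**Categorical attributes.** Here $\|v\|_p^2=\sum_av_a^2/p_a$. The point $\lambda p+(1-\lambda)x$ is coordinatewise at least $\lambda p$, which gives Lemma 1(ii). This case includes two-class Naive Bayes, the example raised in [LM96].

**Gaussian attributes with unknown mean and covariance.** Code an observation $z$ by the matrix $X=\hat z\hat z^{\mathsf T}$, where $\hat z=(1,z)$. Up to a constant, $F(P)=-\frac12\log\det P$, and

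$$\|V\|_P^2=\tfrac12\operatorname{tr}(P^{-1}VP^{-1}V).$$

For $P'=\lambda P+(1-\lambda)X$ we have $P'\succeq\lambda P$, and so $\lambda P'^{-1}\preceq P^{-1}$. Since $\operatorname{tr}(AVAV)$ is monotone in $A\succeq0$, Lemma 1(ii) holds. In this model *GA* is quadratic discriminant analysis trained on its errors.

**Corollary 1** *Two-class quadratic discriminant analysis, run as GA, makes a bounded number of mistakes on any finite sample that is strictly separated by a quadratic polynomial. The same holds for Gaussian Naive Bayes when the polynomial has no cross terms.*

**One-parameter families.** If $V=1/F''$ is the variance function, then (1) becomes

$$2V(p)+(x-p)V'(p)\ge0\qquad(x\in\mathcal X,\ p\in\Omega).$$

For the Poisson family, $V=p$ and the left side is $p+x$. For the gamma family with fixed shape, $V\propto p^2$ and the left side is proportional to $px$. Both are nonexpansive. For the inverse Gaussian family with fixed shape, $V\propto p^3$ and the left side is proportional to $p^2(3x-p)$. This can be negative, so Theorem 1(b) applies.

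**Bayesian networks.** Let $G$ be a directed acyclic graph on finitely many variables, each with a finite set of at least two values. Take an attribute to be a configuration of these variables, coded as a vertex of the simplex of joint distributions. For a positive joint distribution $p$, put

$$P_p(x)=\prod_ip\bigl(x_i\mid x_{\mathrm{pa}(i)}\bigr),\qquad F(p)=\sum_xp(x)\log P_p(x).$$

Then $F(p)$ is the maximum of $\sum_xp(x)\log Q(x)$ over the distributions $Q$ that factor according to $G$. So $F$ is convex and bounded, and its tangent planes give $\ell_x(p)=\log P_p(x)$. It is also smooth and not affine.

Under independent Dirichlet priors with parameters $\kappa\,o(x_i,x_{\mathrm{pa}(i)})$, the distribution $P_p$ is the posterior predictive distribution [HGC95]. Thus *GB* is here the exact Bayesian classifier whose class models consist of $n$ disjoint copies of $G$.

**Corollary 2** *With two classes and these priors, the apobayesian classifier on $n$ disjoint copies of $G$ has a finite mistake bound on separable data for every $n$ if and only if the undirected graph underlying $G$ is a disjoint union of complete graphs.*

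**Proof.** If the graph has this form, then $F$ is a sum of categorical terms, one for the marginal distribution of each component. Hence (1) holds.

Otherwise there are variables $A,B,C$ such that $B$ is adjacent to $A$ and $C$, while $A$ and $C$ are not adjacent. If (1) held, convexity of $k_x=F-\ell_x$ and boundedness of $F$ would give a constant $c>0$ with

$$P_{(p+q)/2}(x)^2\ge c\,P_p(x)P_q(x)\qquad\text{for all }p,q. \tag{6}$$

Name two values of each of $A,B,C$ as $0$ and $1$, and let $x$ have $ABC=111$. Under both $p$ and $q$, make every other variable uniform and independent of all the rest. On $ABC$, use the distributions below, each mixed with weight $\epsilon$ of the uniform distribution.

*Case $A\to B\leftarrow C$.* Here $P_p(x)$ is proportional to $p(A)p(C)p(A,B,C)/p(A,C)$, evaluated at $111$. Let $p$ be concentrated on $101$, and let $q$ be uniform on $\{100,001\}$. Then $P_p(x)$, $P_q(x)$ and $P_{(p+q)/2}(x)$ have orders $\epsilon$, $1$ and $\epsilon$.

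*Other orientations.* Here $P_p(x)$ is proportional to $p(A,B)p(B,C)/p(B)$. Let $p$ be concentrated on $010$ and $q$ on $000$. The three orders are $\epsilon^2$, $\epsilon$ and $\epsilon^2$.

In both cases (6) fails as $\epsilon\to0$. The corollary now follows from Theorem 1. ∎

## 8 Conclusion

For the classifiers considered here, symmetry between the classes is not needed for apobayesian learning. With two classes, the guarantee of convergence is decided by one inequality on the model of a single attribute. The inequality holds for Gaussian models with arbitrary covariance. Among discrete Bayesian networks it holds exactly for Naive Bayes on groups of variables. With three or more classes, no model gives a guarantee for every number of attributes.

Three questions remain. The first is to find explicit mistake bounds in terms of the margin for general nonexpansive models. The second is whether the failures of Theorem 1(b) persist under random presentation, since our construction chooses the order adversarially. The third is whether Theorem 2 extends to continuous attributes, where we have treated only prediction with the posterior mode.
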